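\documentclass{article}

\usepackage{amssymb,amsmath}

\newcommand{\pf}{\noindent Proof. }
\newcommand{\qed}{\hfill $\square$\smallskip}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\uno}{{\bf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}

\title{Bounding the Error of Circulant Approximations to the Exponential
of a Block-Triangular Block-Toeplitz Subgenerator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential of a block-triangular block-Toeplitz subgenerator can be
approximated by embedding the matrix into a larger block-circulant one. Bini,
Dendievel, Latouche and Meini proved that, in exact arithmetic, the error is
nonnegative and decays exponentially with the size of the embedding. We give a
short proof of their theorem, under the same hypotheses and with a bound at most
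one quarter of theirs. It uses only the exponential series and the telescoping
identity for a difference of powers. Their decay estimate and their error bounds
for the $\epsilon$-circulant approximation are also read off from the series.
\end{abstract}

\section{Introduction}

This note concerns the approximation of $e^{\TT(U)}$, where
\begin{equation}\label{U}
\TT(U)=\begin{bmatrix}
U_0 & U_1 & \ldots & U_{n-1}\\
    & U_0 & \ddots & \vdots \\
    &     & \ddots & U_1 \\
0   &     &        & U_0
\end{bmatrix}
\end{equation}
has real $m\times m$ blocks. Throughout, $\TT(U)$ is assumed to be a
\emph{subgenerator}: its diagonal entries are negative, its other entries are
nonnegative, and its row sums are at most zero. The exponential has the same block
structure as \eqref{U}, so it is determined by its first block-row
$[A_0,\ldots,A_{n-1}]$. We take $n\ge2$, since for $n=1$ the approximations
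considered below are exact.

\subsection{Origin of the problem}

Matrices of the form \eqref{U} appear when the time horizon of a Markovian fluid
queue is replaced by an Erlang random variable, a device due to Asmussen
{\it et al.}~\cite{aau} in risk theory. A good approximation may call for a large
$n$. For this reason Bini {\it et al.}~\cite{bdlm} proposed to replace $\TT(U)$ by
a matrix that the fast Fourier transform reduces to block-diagonal form.

One of their methods uses the block-$\epsilon$-circulant matrix
$\CC_\epsilon(U)=\TT(U)+\epsilon L$, where the block $(r,c)$ of $L$ is $U_{n+c-r}$
for $c<r$ and zero otherwise. Another pads $U=(U_i)_{i=0,n-1}$ with zero blocks to
a block-vector $U^{(K)}$ of length $K\ge n$, and forms the block-circulant matrix
$\CC(U^{(K)})$ with this first block-row. If $[S_0^{(K)},\ldots,S_{K-1}^{(K)}]$ is
the first block-row of $e^{\CC(U^{(K)})}$, then $S_i^{(K)}$ is taken as an
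approximation of $A_i$, and the error is
\[
E_K=\begin{bmatrix}S_0^{(K)}-A_0&\ldots&S_{n-1}^{(K)}-A_{n-1}\end{bmatrix}.
\]
Set $\alpha=\max_j(-(U_0)_{j,j})$ and $\lambda=\|L\|_\infty$. The embedding theorem
\cite[Theorem~11]{bdlm} states that $E_K\ge0$ and that, for every $\sigma>1$,
\begin{equation}\label{fK}
\|E_K\|_\infty\le f_K(\sigma):=
(e^{\lambda}-1)\,e^{\alpha(\sigma^{n-1}-1)}\,\frac{\sigma^{-K+n}}{1-\sigma^{-1}}.
\end{equation}

The proof in \cite{bdlm}, which is the only one we know of, expands the error in
G\^ateaux derivatives of all orders. These are given by a recurrence of integrals
and are bounded by induction. The integrands are then controlled by a decay
theorem, which in turn relies on Cauchy estimates for matrix power series.

\subsection{Main results}

We prove the embedding theorem, for every subgenerator \eqref{U}, every $K\ge n$
and every $\sigma>1$, in the stronger form
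\[
E_K\ge 0,\qquad
\|E_K\|_\infty\le\lambda\,e^{\alpha(\sigma^{n-1}-1)}\sigma^{-K+n-1}
\le\tfrac14 f_K(\sigma).
\]
The idea is to compare powers. After a shift by $\alpha I$, the circulant matrix
and its triangular part are nonnegative, and their $j$th powers have the same first
block-row as long as $j(n-1)<K$. For larger $j$, the two powers differ in norm by
at most $j\lambda\alpha^{j-1}$. Summing the exponential series gives the result. No
derivative, integral or preliminary decay theorem is needed.

The tools are classical. The shift is the uniformization of Jensen~\cite{jensen},
and is also used in \cite{bdlm}. The growth of the bandwidth of powers underlies
the decay estimates of Benzi and Golub~\cite{bg} and of Iserles~\cite{iserles}.
Hamadi {\it et al.}~\cite[Section~4]{hms} use the fact that an entry of a
low-degree matrix polynomial depends only on nearby entries of the matrix; their
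bounds concern principal submatrices and involve polynomial approximation on the
numerical range. Bini and Meini~\cite{bm} compare exponential series term by term
for semi-infinite Toeplitz matrices. The parameter $\sigma$ enters as in Chernoff's
tail bound \cite{chernoff}. Our contribution is to observe that these tools suffice
for \eqref{fK}, including its factor $e^\lambda-1$. The error may also be viewed as
aliasing, as in \cite[Remark~12]{bdlm} and, for scalar distributions, in Abate and
Whitt~\cite{aw} and in Gr\"ubel and Hermesmeier~\cite{gh}; we do not need that
representation.

Section~\ref{sec:shift} describes the shifted matrices. In Section~\ref{sec:exp} we
treat the decay estimate, the $\epsilon$-circulant method and the embedding. These
three proofs are independent of one another, so a reader interested only in
\eqref{fK} may pass from Section~\ref{sec:shift} to Section~\ref{sec:emb}. All
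statements refer to exact arithmetic; the roundoff analysis of \cite{bdlm} is not
revisited.

\section{Shifted Toeplitz and circulant matrices}\label{sec:shift}

Inequalities between matrices are meant entrywise, $\uno$ is the vector of all
ones, and block indices start from $0$. Write $b=n-1$, fix $K\ge n$, and define
\[
X=\CC(U^{(K)})+\alpha I,\qquad Y=\TT(U^{(K)})+\alpha I,\qquad H=X-Y.
\]
Block-row $r$ of $X$ has $U_0+\alpha I$ on the diagonal and $U_h$ in block-column
$(r+h)\bmod K$, for $h=1,\ldots,b$. These positions are distinct because $b<K$, and
all the blocks are nonnegative. The block $U_h$ belongs to $Y$ if $r+h<K$, and to
$H$ otherwise. This description has the following consequences.
\begin{itemize}
\item[(a)] $X,Y,H\ge0$ and $\|Y\|_\infty\le\|X\|_\infty\le\alpha$, since
$(U_0+\cdots+U_b)\uno\le0$.
\item[(b)] Block-row $r$ of $H$ is zero if $r+b<K$. Moreover, $\|H\|_\infty=\lambda$.
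Indeed, the last block-row of $H$ contains all of $U_1,\ldots,U_b$, so that
$\|H\|_\infty=\|U_1+\cdots+U_b\|_\infty$ for every $K$, and $H=L$ when $K=n$.
\item[(c)] The first block-row of $Y^k$ is zero beyond block-column $kb$, since $Y$
has upper block-bandwidth at most $b$.
\end{itemize}
Removing the shift gives
\begin{equation}\label{series}
e^{\CC(U^{(K)})}=e^{-\alpha}\sum_{j\ge0}\frac{X^j}{j!},\qquad
e^{\TT(U^{(K)})}=e^{-\alpha}\sum_{j\ge0}\frac{Y^j}{j!}.
\end{equation}
The matrix $\TT(U^{(K)})$ is block upper triangular with leading submatrix
$\TT(U)$, so the first block-row of its exponential begins with
$A_0,\ldots,A_{n-1}$. We denote the whole of this block-row by
$[A_0,\ldots,A_{K-1}]$.

\section{The exponential and its circulant approximations}\label{sec:exp}

\subsection{Decay of the blocks}

The estimate of \cite[Theorem~9]{bdlm} for a single block holds for the entire tail
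of the block-row.

\begin{theorem}\label{thm:decay}
Let $\TT(U)$ be a subgenerator and let $K\ge n$. For $i=0,\ldots,K-1$ and every
$\sigma>1$, one has $A_i\ge0$ and
\[
(A_i+\cdots+A_{K-1})\uno\le e^{\alpha(\sigma^{n-1}-1)}\sigma^{-i}\uno.
\]
\end{theorem}

\pf
Nonnegativity follows from \eqref{series} and (a). By (c), only the powers $Y^j$
with $jb\ge i$ contribute to $A_i,\ldots,A_{K-1}$, and by (a) their row sums are at
most $\alpha^j$. Hence each entry of the left-hand side is at most
\[
e^{-\alpha}\sum_{j:\,jb\ge i}\frac{\alpha^j}{j!}
\le e^{-\alpha}\sum_{j\ge0}\sigma^{jb-i}\frac{\alpha^j}{j!}
=e^{\alpha(\sigma^b-1)}\sigma^{-i}.
\]
\qed

\subsection{Approximation by an $\epsilon$-circulant matrix}

The next statement is \cite[Theorem~10]{bdlm}. We obtain it from the usual binomial
estimate for a perturbed power.

\begin{theorem}\label{thm:eps}
Let $\TT(U)$ be a subgenerator. For every $\epsilon\in\mathbb C$,
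\[
\|e^{\TT(U)}-e^{\CC_\epsilon(U)}\|_\infty\le e^{|\epsilon|\lambda}-1,
\]
and for every pure imaginary $\epsilon$,
\[
\|e^{\TT(U)}-\mathrm{Re}(e^{\CC_\epsilon(U)})\|_\infty
\le\cosh(|\epsilon|\lambda)-1\le e^{|\epsilon|^2\lambda^2}-1.
\]
\end{theorem}

\pf
Take $K=n$, so that $\CC_\epsilon(U)+\alpha I=Y+\epsilon L$. The coefficient of
$\epsilon^q$ in $(Y+\epsilon L)^j$ is a sum of $\binom jq$ real products, each of
norm at most $\alpha^{j-q}\lambda^q$. Rearranging the absolutely convergent
exponential series gives $e^{\CC_\epsilon(U)}=e^{\TT(U)}+\sum_{q\ge1}\epsilon^qB_q$,
with $B_q$ real and
\[
\|B_q\|_\infty\le e^{-\alpha}\sum_{j\ge q}\binom jq
\frac{\alpha^{j-q}\lambda^q}{j!}=\frac{\lambda^q}{q!}.
\]
Summation over $q\ge1$ proves the first claim. If $\epsilon$ is pure imaginary,
only the even values of $q$ contribute to the real part. This proves the second
claim, the last inequality being a consequence of $(2q)!\ge q!$.
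\qed

\subsection{Approximation by circulant embedding}\label{sec:emb}

We come to the main result, which contains \cite[Theorem~11]{bdlm}.

\begin{theorem}\label{thm:emb}
Let $\TT(U)$ be a subgenerator and let $K\ge n$. Then $S_i^{(K)}\ge A_i$ for
$i=0,\ldots,n-1$ and, for every $\sigma>1$,
\[
\|E_K\|_\infty\le\lambda\,e^{\alpha(\sigma^{n-1}-1)}\sigma^{-K+n-1}
\le\tfrac14f_K(\sigma).
\]
\end{theorem}

\pf
Let $R_j$ be the first block-row of the telescoping sum
\begin{equation}\label{tel}
X^j-Y^j=\sum_{k=0}^{j-1}Y^kHX^{j-1-k}.
\end{equation}
By (a) and (b), we have $R_j\ge0$ and $\|R_j\|_\infty\le j\lambda\alpha^{j-1}$. By
(b) and (c), the first block-row of $Y^kH$ is zero if $kb+b<K$, so that $R_j=0$
whenever $jb<K$.

In view of \eqref{series}, $E_K$ consists of the first $n$ blocks of
$e^{-\alpha}\sum_j R_j/j!$. Therefore $E_K\ge0$ and
\[
\begin{split}
\|E_K\|_\infty&\le\lambda e^{-\alpha}\sum_{j:\,jb\ge K}\frac{\alpha^{j-1}}{(j-1)!}\\
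&\le\lambda e^{-\alpha}\sum_{j\ge1}\sigma^{jb-K}\frac{\alpha^{j-1}}{(j-1)!}
=\lambda\,e^{\alpha(\sigma^b-1)}\sigma^{b-K}.
\end{split}
\]
The comparison with $f_K(\sigma)$ follows from $\lambda\le e^\lambda-1$ and
$\sigma/(1-\sigma^{-1})=\sigma^2/(\sigma-1)\ge4$.
\qed

\begin{remark}\rm
Counting the terms in \eqref{tel} yields a bound with no free parameter. Let
$d=\lceil K/(n-1)\rceil$. The terms with $k<d-1$ do not contribute to $R_j$, which
leaves $j-d+1\le\binom jd$ terms for $j\ge d$. Thus
\begin{equation}\label{fact}
\|E_K\|_\infty\le\lambda e^{-\alpha}\sum_{j\ge d}\binom jd\frac{\alpha^{j-1}}{j!}
=\frac{\lambda\,\alpha^{d-1}}{d!}.
\end{equation}
To see how close this can be to the true error, take $m=1$, $U_0=-\alpha$,
$U_b=\alpha$ and all other blocks zero, so that $\lambda=\alpha$. Then $R_d$ has the
entry $\alpha^d$ in position $db-K$, which lies between $0$ and $n-2$. Hence
$\|E_K\|_\infty\ge e^{-\alpha}\alpha^d/d!$. For every $n\ge2$ and $K\ge n$, the bound
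\eqref{fact} is therefore attained in this example up to a factor $e^\alpha$. That
factor is less than $e$ when $U$ is scaled so that $\alpha<1$, as it is in the
embedding algorithm of \cite{bdlm}.
\end{remark}

\end{document}
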